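# Consensusability of Linear Interconnected Multi-Agent Systems by Identical Dynamic Controllers: A Multiplicity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear interconnected multi-agent system (LIMAS), identical subsystems are coupled through a physical graph and controlled over a connected communication graph. We ask when discrete-time single-input subsystems on given undirected graphs can be brought to consensus by identical linear time-invariant controllers, of unrestricted order, that exchange their states with neighbors. The two Laplacians need not commute. The answer is governed by the largest eigenvalue multiplicity $\mu_c$ of the communication Laplacian. If $\mu_c=1$, consensus is achievable exactly when every physical mode is stabilizable. If $\mu_c=2$, as on a ring, one further condition, involving only the real axis, gives an exact criterion. If $\mu_c\ge3$, no finite Boolean combination of polynomial inequalities in the data characterizes consensusability, even for scalar subsystems. The main tool is a stabilization theorem for feedback loops in which the same controller appears twice. In particular, a ring can permit consensus when the uniformly weighted complete graph does not.

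## I. Introduction

A multi-agent system is consensusable if some protocol from a prescribed class makes its agents agree. Without physical coupling, this property is well understood. The authors of [2] relate it, for static gains, to the instability of the agents and the eigenratio of the communication Laplacian. The work [3] relaxes this condition with a dynamic filter, and [4] uses controllers that exchange their internal states. Time-varying gains tuned to the Laplacian spectrum are studied in [5], [6].

Less is known when the agents are also physically coupled, as in microgrids. Turan, Xu, and Ferrari-Trecate [1] consider a common static gain and connect consensusability to simultaneous stabilization. Their conditions are either sufficient or necessary, favor weak coupling and dense graphs, and require commuting Laplacians for nonscalar subsystems. They leave the removal of this assumption open. Static designs are also hard in general: static output feedback stabilization is NP-hard even with one input [7]. For dynamic controllers, [8] gives sufficient conditions when the plant and the controller share one interconnection matrix. The results of [9] cover general couplings, but use a different controller at each node.

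The classical theory of simultaneous stabilization by dynamic controllers has three regimes. One plant needs only a rank condition, and the same is true in decentralized control [10]. Two plants need a parity condition on the real axis [11], [12]; a decentralized version is given in [13]. For three plants, real-axis conditions are insufficient [14] and no rational test exists [15]. These results do not settle the problem for LIMASs. When the Laplacians do not commute, the copies of a controller act on a single coupled plant, which does not split into separate loops.

In this paper, we show that the three regimes nevertheless persist for single-input LIMASs on undirected graphs with identical dynamic controllers. The role of the number of plants is played by the largest eigenvalue multiplicity $\mu_c$ of the communication Laplacian, whatever the number of agents. Our contributions are as follows. First, we prove that when each controller appears at most twice in a loop, fixed modes and the real axis are the only obstructions to stabilization. Second, we deduce necessary and sufficient consensusability conditions for $\mu_c\le2$ and arbitrary physical graphs. They cover every ring and almost every weighting of every connected graph, and they extend to many noncommuting pairs with $\mu_c\ge3$. Third, we prove that on every graph with $\mu_c\ge3$ there is no semialgebraic criterion valid for all physical graphs.

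Section II formulates the problem. Section III proves the stabilization theorem, and Section IV applies it to LIMASs. Examples are given in Section V and conclusions in Section VI.

### A. Notation

The open and closed unit disks are $\mathbb D$ and $\overline{\mathbb D}$. The variable $\zeta$ stands for the unit delay, so a characteristic polynomial is stable when it has no zero in $\overline{\mathbb D}$. The field of real rational functions of $\zeta$ is $\mathbb F$. A function $g$ is *real* if $g(\bar\zeta)=\overline{g(\zeta)}$. A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities with real coefficients.

### B. Preliminaries on algebraic graph theory

All graphs are undirected and positively weighted, with $N\ge2$ nodes. Let the columns of $\Phi\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. For a Laplacian $\mathcal L$, put $\tilde{\mathcal L}=\Phi^\top\mathcal L\Phi$. This matrix is positive definite when the graph is connected.

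On a ring, a Laplacian eigenvector is determined by its eigenvalue and two adjacent entries, so all multiplicities are at most two. On any connected graph, almost all weights give a simple spectrum [16]. For the uniformly weighted complete graph, $\tilde{\mathcal L}$ is a multiple of the identity.

## II. Problem Formulation

As in [1], the subsystems are

$$x_i^+=Ax_i+A_p\sum_j a_{ij}(x_j-x_i)+Bu_i,\qquad i=1,\dots,N,\tag{1}$$

where $x_i\in\mathbb R^n$, $u_i\in\mathbb R$, and $a_{ij}$ are the weights of a possibly disconnected physical graph $\mathcal G_p$. The communication graph $\mathcal G_c$ is connected and has weights $b_{ij}$. The two Laplacians are $\mathcal L_p$ and $\mathcal L_c$. Every node runs the same controller

$$w_i^+=F_0w_i+F_1\hat w_i+G\hat x_i,\qquad u_i=H_0w_i+H_1\hat w_i+K\hat x_i,\tag{2}$$

where $\hat x_i=\sum_jb_{ij}(x_i-x_j)$ and $\hat w_i=\sum_jb_{ij}(w_i-w_j)$. There is one exchange per time step. The static protocol of [1] is the case $\dim w_i=0$.

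**Problem 1:** *Given (1) and $\mathcal G_c$, decide whether there is a controller (2), of some finite order, such that $x_i-x_j\to0$ and $w_i-w_j\to0$ for all $i,j$ and all initial conditions.*

If there is one, we call the LIMAS *consensusable*.

The disagreement $\xi=(\Phi^\top\otimes I)x$ obeys $\xi^+=\mathbf A\xi+\mathbf B\tilde u$, where

$$\mathbf A=I\otimes A-\tilde{\mathcal L}_p\otimes A_p,\qquad \mathbf B=I\otimes B,\qquad \tilde u=\Phi^\top u .$$

Let $\lambda_{p,2},\dots,\lambda_{p,N}$ be the eigenvalues of $\tilde{\mathcal L}_p$. The pairs $(A-\lambda_{p,i}A_p,B)$ are the *physical modes*. Let $\nu_1,\dots,\nu_r>0$ be the distinct eigenvalues of $\tilde{\mathcal L}_c$, with multiplicities $m_j$ and orthogonal eigenprojections $E_j$. Set $\mu_c=\max_jm_j$.

For a row $k=[k^x\ \ k^u]$ with $n+1$ entries, define

$$p(\zeta,\lambda,k)=\det\begin{bmatrix}I-\zeta(A-\lambda A_p)&-\zeta B\\ k^x&k^u\end{bmatrix}=k\,v(\zeta,\lambda).\tag{3}$$

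The cofactor vector $v$ is annihilated by the first $n$ rows of this matrix, and it vanishes exactly when those rows are dependent. For $\mathbf k=(k_1,\dots,k_r)$, define

$$\chi(\zeta,\mathbf k)=\det\begin{bmatrix}I-\zeta\mathbf A&-\zeta\mathbf B\\ \sum_jE_j\otimes k_j^x&\sum_jk_j^uE_j\end{bmatrix}=\det\Big(\sum_jE_j\,p(\zeta,\tilde{\mathcal L}_p,k_j)\Big).\tag{4}$$

The second equality follows by taking a Schur complement in an eigenbasis of $\tilde{\mathcal L}_p$. The polynomial $\chi$ is homogeneous of degree $m_j$ in $k_j$, and

$$\chi(0,\mathbf k)=\prod_j(k_j^u)^{m_j},\qquad \chi(\zeta,k,\dots,k)=\prod_{i=2}^Np(\zeta,\lambda_{p,i},k).\tag{5}$$

A tuple $\mathbf k(\zeta)$ of real polynomial rows is *stabilizing for $\chi$* if $\chi(\zeta,\mathbf k(\zeta))$ has no zero in $\overline{\mathbb D}$.

We will use the following fact twice.

**(Z)** *If $\psi$ is a real power series with $\psi(0)\neq0$ and $l\ge1$, then some real polynomial without zeros in $\overline{\mathbb D}$ is congruent to $\psi$ modulo $\zeta^l$.*

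Indeed, take a long Taylor section of $\psi(0)e^{P}$, where $P$ is the Taylor polynomial of degree $l$ of $\log(\psi/\psi(0))$.

**Lemma 1.**

1. If the LIMAS is consensusable, a stabilizing tuple exists.
2. Suppose that a stabilizing tuple exists for which the series $k_j^x/(\nu_jk_j^u)$, $j=1,\dots,r$, coincide modulo $\zeta^r$. Then the LIMAS is consensusable.

*Proof.* 1) Given a controller that achieves consensus, put

$$\begin{aligned}T_j&=\nu_jK+\zeta\nu_j(H_0+\nu_jH_1)\big(I-\zeta(F_0+\nu_jF_1)\big)^{-1}G,\\ k_j&=\det\big(I-\zeta(F_0+\nu_jF_1)\big)\,[-T_j\ \ 1].\end{aligned}$$

The rows $k_j$ are polynomial. Let $\mathbf A_{\rm cl}$ be the closed-loop disagreement matrix, which is Schur stable. A Schur complement and homogeneity give $\chi(\zeta,\mathbf k(\zeta))=\det(I-\zeta\mathbf A_{\rm cl})$.

2) By (5), $k_j^u(0)\ne0$. Using (Z), multiply each $k_j$ by a polynomial without zeros in $\overline{\mathbb D}$ so that $k_j^u\equiv1$ modulo $\zeta^r$. The tuple remains stabilizing. We can then write

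$$[\,k_j^x/\nu_j\ \ \ k_j^u\,]=[-K\ \ 1]-\sum_{l=1}^{L}\zeta^l\sum_{h=0}^{l}\nu_j^h\,\Theta_{l,h}$$

with real rows $K$ and $\Theta_{l,h}$ that do not depend on $j$. For $l<r$, this holds because the coefficient of $\zeta^l$ on the left does not depend on $j$. For $l\ge r$, it follows by Lagrange interpolation at $\nu_1,\dots,\nu_r$.

Let $s_i=[\hat x_i^\top\ u_i]^\top$ and consider the law

$$u(t)=(I\otimes K)\hat x(t)+\sum_{l=1}^L\sum_{h=0}^l(\mathcal L_c^h\otimes\Theta_{l,h})\,s(t-l).\tag{6}$$

Let $w_i(t)$ store the $i$th blocks of $(\mathcal L_c^h\otimes I)s(t-l)$ for $0\le h<l\le L$. Evaluating (6) and updating these registers requires only $w_i$, $\hat w_i$, and $\hat x_i$. The controller therefore has the form (2). Whatever their initial values, the registers hold the stated signals for $t\ge L$.

From then on, $(\xi,\tilde u)$ satisfies the recursion whose polynomial matrix is the block matrix in (4). Its determinant has no zero in $\overline{\mathbb D}$. Hence $\xi$, $\tilde u$, and the disagreement of the registers decay exponentially. ∎

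Lemma 1 provides one controller for each distinct eigenvalue $\nu_j$, and that controller is used $m_j$ times in the loop. The next section studies such repetitions in general.

## III. A Stabilization Test for Controllers Used at Most Twice

In this section, $\chi(\zeta,\mathbf k)$ is any nonzero real polynomial that is homogeneous in each of the vectors $k_1,\dots,k_r$. Let $d$ be the total number of entries of $\mathbf k$. Two conditions are clearly necessary for a stabilizing tuple to exist:

- **P1.** There is no $\zeta\in\overline{\mathbb D}$ with $\chi(\zeta,\cdot)\equiv0$.
- **P2.** There is a continuous map $\mathbf k:[-1,1]\to\mathbb R^d$ with $\chi(\zeta,\mathbf k(\zeta))\ne0$ for all $\zeta\in[-1,1]$.

Let $f$ be the product of the distinct irreducible factors of $\chi$ in $\mathbb F[\mathbf k]$. These factors are also homogeneous in each $k_j$. We say that $\chi$ has *type $\mu$* if every irreducible factor involves some $k_j$ in which $f$ has degree at most $\mu$. This holds, in particular, if $\chi$ has degree at most $\mu$ in every $k_j$.

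The key step is the following lemma. It moves one pair of nonreal zeros far away and leaves all other zeros in place.

**Lemma 2.** Let $Q(s,t)=q_0s^2+2q_1st+q_2t^2$ with $q_0,q_1,q_2\in\mathbb R[\zeta]$. Suppose that $\operatorname{Im}\zeta_0>0$ and $q_0(\zeta_0)=0\ne q_1(\zeta_0)$. For every $R>|\zeta_0|$, there are a point $\zeta_1$ with $|\zeta_1|>R$ and real entire functions $s,t$ such that

$$Q(s,t)=q_0(\zeta)\,\frac{(\zeta-\zeta_1)(\zeta-\bar\zeta_1)}{(\zeta-\zeta_0)(\zeta-\bar\zeta_0)}.\tag{7}$$

*Proof.* Put

$$\delta=q_1^2-q_0q_2,\qquad S=\begin{bmatrix}q_0&q_1\\ q_1&q_2\end{bmatrix},\qquad \Omega=\begin{bmatrix}q_1&q_2\\-q_0&-q_1\end{bmatrix}.$$

Then $\Omega^2=\delta I$ and $S\Omega$ is skew-symmetric. Consequently, $e^{\phi\Omega}$ preserves $Q$ for every scalar $\phi$.

Since $\delta(\zeta_0)\ne0$, we can choose a segment $\gamma$ from $\zeta_0$ to a point $\zeta_1$ with $|\zeta_1|>R$ that lies in the open upper half-plane and avoids the zeros of $\delta$. Let $U$ be a convex neighborhood of $\gamma$ that also avoids them. Let $y$ be the holomorphic square root of $\delta$ on $U$ with $y(\zeta_0)=q_1(\zeta_0)$. For $\zeta\notin\gamma$, define

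$$\ell(\zeta)=\frac12\int_\gamma\frac{d\tau}{\tau-\zeta},\qquad \phi(\zeta)=\frac12\int_\gamma\frac{d\tau}{y(\tau)(\tau-\zeta)},\qquad M=\exp(\ell I-\phi\Omega).$$

We have $e^{2\ell}=\beta$, where $\beta=(\zeta-\zeta_1)/(\zeta-\zeta_0)$. Therefore

$$M^\top SM=\beta S.\tag{8}$$

We claim that $M$ continues across $\gamma$. The function

$$\eta(\zeta)=y(\zeta)\phi(\zeta)-\ell(\zeta)=\frac12\int_\gamma\frac{y(\zeta)-y(\tau)}{y(\tau)(\tau-\zeta)}\,d\tau$$

is holomorphic on all of $U$, because the singularity of the integrand is removable. The eigenprojections $\Pi_\pm=\frac12(I\pm\Omega/y)$ of $\Omega$ are also holomorphic on $U$. On $U\setminus\gamma$,

$$M=e^{\ell-y\phi}\,\Pi_++e^{\ell+y\phi}\,\Pi_-=e^{-\eta}\,\Pi_++\beta e^{\eta}\,\Pi_- .$$

Thus $M$ is holomorphic on $\mathbb C\setminus\{\zeta_0\}$, with a simple pole at $\zeta_0$. For $e_1=[1\ 0]^\top$ we have $\Omega(\zeta_0)e_1=y(\zeta_0)e_1$, so $\Pi_-(\zeta_0)e_1=0$. Hence $Me_1$ is entire.

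Let $\tilde M(\zeta)=\overline{M(\bar\zeta)}$. It is holomorphic away from $\bar\zeta_0$, and $\tilde Me_1$ is entire. The matrices $M(\zeta)$ and $\tilde M(\zeta)$ commute, since both are linear combinations of $I$ and $\Omega(\zeta)$. Set

$$[s\ \ t]^\top=M\tilde Me_1=\tilde MMe_1 .$$

The first product is holomorphic away from $\zeta_0$ and the second away from $\bar\zeta_0$, so $s$ and $t$ are entire. Conjugation interchanges the two products, so $s$ and $t$ are real. Finally, (8) and its conjugate give (7). ∎

**Theorem 1.**

1. If $\chi$ has type 1, a stabilizing tuple exists if and only if P1 holds.
2. If $\chi$ has type 2, a stabilizing tuple exists if and only if P1 and P2 hold.

*Proof.* Only sufficiency needs proof. Let $\mu\in\{1,2\}$ be the type. By Gauss's lemma, $\chi=g_0(\zeta)\prod_lf_l^{n_l}$, where $g_0$ is a polynomial and the $f_l$ are distinct irreducible elements of $\mathbb R[\zeta,\mathbf k]$ that involve $\mathbf k$. By P1, $g_0$ has no zero in $\overline{\mathbb D}$. It therefore suffices to find a stabilizing tuple for $f=\prod_lf_l$. Let $J$ be the set of indices $j$ such that $f$ has degree at most $\mu$ in $k_j$.

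*Step 1: a minimal tuple.* If $\mu=1$, choose a constant real $\mathbf k$ with $f(\cdot,\mathbf k)\not\equiv0$. Then choose $R>1$ so that this polynomial has no zero on $\Gamma=\{|\zeta|=R\}$.

If $\mu=2$, approximate the map in P2 by a real polynomial tuple that still satisfies P2. Then choose $R>1$ so that $f(\zeta,\mathbf k(\zeta))$ has no zero on $\Gamma=\{|\zeta|=R\}\cup[-R,R]$.

In both cases, call a real polynomial tuple *admissible* if $f(\zeta,\mathbf k(\zeta))$ has no zero on $\Gamma$. Take an admissible tuple with the fewest zeros in $|\zeta|<R$, counted with multiplicity. We show that it has none.

*Step 2: general position.* Let $Z\subset\mathbb C^{1+d}$ be the common zero set of $f$ and its partial derivatives in the entries of the vectors $k_j$, $j\in J$. These polynomials have no common factor. Otherwise some $f_l$ would divide its own derivatives in those entries. The derivatives would then vanish, contrary to the definition of the type. Hence $\dim Z\le d-1$.

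The image of $Z$ under $(\zeta,\boldsymbol\kappa)\mapsto\boldsymbol\kappa-\mathbf k(\zeta)$ therefore lies in a proper algebraic subset of $\mathbb C^d$. Add to $\mathbf k(\zeta)$ a small real constant outside this subset. By Rouché's theorem, the tuple remains admissible and minimal. Its graph now avoids $Z$.

*Step 3: removing a zero.* Suppose that $q_0(\zeta)=f(\zeta,\mathbf k(\zeta))$ vanishes at $\zeta_0$, where $|\zeta_0|<R$. By Step 2, there are $j\in J$ and a coordinate row $e$ such that the derivative of $f$ with respect to $k_j$ in the direction $e$ is nonzero at $(\zeta_0,\mathbf k(\zeta_0))$. Replacing $k_j$ by $sk_j+te$ turns $f$ into a form of degree one or two in $(s,t)$.

If the degree is one, the form is $q_0s+q_1t$ with $q_1(\zeta_0)\ne0$. Choose real polynomials $s,t$ that make it equal to $\gcd(q_0,q_1)$. This polynomial divides $q_0$ and does not vanish at $\zeta_0$, contradicting minimality.

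If the degree is two, then $\mu=2$, so $\zeta_0$ is not real. By conjugation we may assume $\operatorname{Im}\zeta_0>0$. Lemma 2 gives real entire functions $s,t$ for which the form has no zero on $\Gamma$ and two fewer zeros in $|\zeta|<R$. Long Taylor sections of $s$ and $t$ have the same properties, by Rouché's theorem. This again contradicts minimality. ∎

**Remark 1.** Part 1 is a polynomial version of the fixed-mode theorem of [10]. When $\chi$ is a product of two linear forms in one vector, part 2 is the classical two-plant theorem [11], [12], in the real-axis formulation of [14]. Part 2 also covers quadratic forms that do not factor, and these are what noncommuting Laplacians produce. The statement is in the spirit of the Oka principle [17]. Lemma 2 adapts the classical construction of functions with prescribed zeros from abelian integrals of the third kind.

## IV. Conditions for Consensusability of LIMASs

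We use the following conditions.

- **C1.** Every physical mode $(A-\lambda_{p,i}A_p,B)$, $i=2,\dots,N$, is stabilizable.
- **C2.** There are continuous real rows $k_1(\zeta),\dots,k_r(\zeta)$ such that $\sum_jE_j\,p(\zeta,\tilde{\mathcal L}_p,k_j(\zeta))$ is nonsingular for all $\zeta\in[-1,1]$.

We also refine $\mu_c$. The *index* $\mu$ of $(\mathcal G_p,\mathcal G_c)$ is the least integer such that no eigenvector of $\tilde{\mathcal L}_p$ is annihilated by $\sum_{m_j\le\mu}E_j$. Always $\mu\le\mu_c$. Equality holds if the Laplacians commute, because every eigenspace of $\tilde{\mathcal L}_c$ then contains an eigenvector of $\tilde{\mathcal L}_p$. Table I summarizes this section.

**Table I. Summary of results**

| Result | Type | Condition | Assumptions |
|---|---|---|---|
| Theorem 2.1 | Exact | C1 | $\mu=1$ |
| Theorem 2.2 | Exact | C1 and C2 | $\mu\le2$ |
| Corollary 1 | Sufficient | Stabilizability on an interval | $\mu\le2$ |
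| Theorem 3 | Exact | Hyperbolic metric | Scalar subsystems, Assumption 1 |
| Theorem 4 | Sharpness | Value of $\mu_c$ | Fixed $\mathcal G_c$ |

### A. General subsystems

**Lemma 3.** If $(\mathcal G_p,\mathcal G_c)$ has index $\mu$, the polynomial (4) has type $\mu$.

*Proof.* We work over $\mathbb F$ and write $v(\lambda)$ for $v(\zeta,\lambda)$. For each real $\lambda$, this vector spans the kernel of the first $n$ rows in (3).

Suppose first that $v(\lambda)$ and $v(\lambda')$ are proportional for two distinct physical eigenvalues. Subtracting their kernel equations gives $[A_p\ \ 0]\,v(\lambda)=0$. Every $v(\lambda_{p,i})$ is then a multiple of $v(\lambda)$. By (4), $\chi$ is a scalar multiple of $\prod_j(k_jv(\lambda))^{m_j}$, which has type 1 and hence type $\mu$.

Suppose next that the vectors belonging to distinct eigenvalues are pairwise nonproportional. It suffices to show that every irreducible factor of $\chi$ involves some $k_j$ with $m_j\le\mu$. Assume that one factor does not, and put $E=\sum_{m_j\le\mu}E_j$. Substitute $k_j=k+th$ if $m_j\le\mu$, and $k_j=k$ otherwise. Then $\chi$ becomes

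$$\det\big(p(\zeta,\tilde{\mathcal L}_p,k)+tE\,p(\zeta,\tilde{\mathcal L}_p,h)\big).\tag{9}$$

The factor becomes a divisor of (9) that depends only on $k$ and is homogeneous of positive degree. Setting $t=0$ shows that it divides $\prod_ikv(\lambda_{p,i})$. Hence $kv(\lambda)$ divides (9) for some physical eigenvalue $\lambda$.

Choose $k$ and $h$ over $\mathbb F$ so that $kv(\lambda)=0$, $hv(\lambda)=1$, and $kv(\lambda')\neq0$ for all other physical eigenvalues $\lambda'$. Then (9) vanishes for every $t$. Let the columns of $W$ be an orthonormal basis of $\ker(\tilde{\mathcal L}_p-\lambda I)$, and let $\ell$ be their number. In an orthonormal eigenbasis of $\tilde{\mathcal L}_p$, the coefficient of $t^\ell$ in (9) is

$$\det(W^\top EW)\prod_{\lambda_{p,i}\ne\lambda}kv(\lambda_{p,i}).$$

By the definition of the index, $W^\top EW\succ0$. The coefficient is therefore nonzero, a contradiction. ∎

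**Theorem 2 (Exact Consensusability Conditions).**

1. If $\mu=1$, the LIMAS is consensusable if and only if C1 holds.
2. If $\mu\le2$, the LIMAS is consensusable if and only if C1 and C2 hold.

Both conditions are necessary for every value of $\mu$.

*Proof.* By the Hautus test, C1 says that $v(\zeta,\lambda_{p,i})\ne0$ for all $i$ and all $\zeta\in\overline{\mathbb D}$. If one of these vectors vanishes, then $\chi(\zeta,\cdot)\equiv0$ by (4). If none vanishes, then $\chi(\zeta,\cdot)\not\equiv0$ by (5). Thus C1 is equivalent to P1. Condition C2 is P2, so necessity follows from Lemma 1.1.

For sufficiency, insert a delay by defining

$$\chi^{\rm d}(\zeta,\mathbf k)=\chi\big(\zeta,[\zeta^rk_1^x\ \ k_1^u],\dots,[\zeta^rk_r^x\ \ k_r^u]\big).$$

This substitution is invertible over $\mathbb F$, so $\chi^{\rm d}$ has type $\mu$ by Lemma 3. It inherits P1: the substitution is invertible at every $\zeta\ne0$, and $\chi(0,\cdot)$ does not depend on the rows $k_j^x$.

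It also inherits P2. Given rows as in C2, (5) and compactness yield an $\varepsilon>0$ with the following property: for $|\zeta|\le\varepsilon$, $\chi$ remains nonzero when all $k_j^x(\zeta)$ are multiplied by any number in $[0,1]$. Multiply them by a continuous cutoff with values in $[0,1]$ that vanishes near $0$ and equals $1$ for $|\zeta|\ge\varepsilon$. Dividing the results by $\zeta^r$ gives the required map for $\chi^{\rm d}$.

Theorem 1 now gives a stabilizing tuple for $\chi^{\rm d}$. This is a stabilizing tuple for $\chi$ in which every $k_j^x$ is divisible by $\zeta^r$. Lemma 1.2 completes the proof. ∎

The next result shows that, given C1, condition C2 can fail only if stabilizability is lost between two physical eigenvalues.

**Corollary 1.** Suppose that $(A-\lambda A_p,B)$ is stabilizable for every $\lambda$ in $\mathcal I=[\min_i\lambda_{p,i},\max_i\lambda_{p,i}]$. Then C1 and C2 hold. If also $\mu\le2$, the LIMAS is consensusable.

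*Proof.* Fix $\zeta\in[-1,1]$. The first $n$ rows in (3) form a real $n\times(n+1)$ pencil in $\lambda$ with full row rank on $\mathcal I$. By the Kronecker form [18, Ch. XII], constant real row and column transformations bring it to $\operatorname{diag}(L(\lambda),P_0(\lambda))$. Here $P_0$ is square and nonsingular on $\mathcal I$. The block $L$ has size $l\times(l+1)$ for some $l\ge0$, with $\lambda$ on the diagonal and $1$ on the superdiagonal.

Appending the row $[1\ 0\ \cdots\ 0]$ gives the determinant $\pm\det P_0(\lambda)$, which has constant sign on $\mathcal I$. Hence some real $k$ satisfies $p(\zeta,\lambda,k)>0$ for all $\lambda\in\mathcal I$. The same $k$ works for nearby $\zeta$. Since $p$ is linear in $k$, a partition of unity gives a continuous $k(\zeta)$ with this property on $[-1,1]$. Taking all $k_j=k$ proves C2, by (5). ∎

### B. Scalar subsystems and eigenvalues of higher multiplicity

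Let $n=1$, $A=a$, and $A_p=B=1$. Conditions C1 and C2 then always hold, by Corollary 1. We show that they are no longer sufficient when a controller is used three times.

**Assumption 1.** The Laplacians commute. On the range of $E_1$, the set $\Lambda$ of eigenvalues of $\tilde{\mathcal L}_p$ has at least three elements. On the range of each $E_j$ with $j\ge2$, $\tilde{\mathcal L}_p$ has a single eigenvalue.

For the uniformly weighted complete communication graph, this only requires $\tilde{\mathcal L}_p$ to have at least three distinct eigenvalues.

By the uniformization theorem, there is a unique holomorphic covering map $\Psi:\mathbb D\to(\mathbb C\cup\{\infty\})\setminus\Lambda$ such that

$$\Psi(\zeta)=-\varrho(\Lambda)/\zeta+O(1)\quad\text{as }\zeta\to0,\qquad \varrho(\Lambda)>0.$$

Uniqueness implies that $\Psi$ is real. The number $\varrho(\Lambda)$ is the density of the hyperbolic metric at infinity. The proof below follows the hyperbolic-metric method of [15], [19].

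**Theorem 3.** Under Assumption 1, a LIMAS with scalar subsystems is consensusable if and only if $\varrho(\Lambda)<1$. If $\Lambda=\{\sigma,\sigma+\tau\Delta,\sigma+\Delta\}$ with $\Delta>0$ and $0<\tau<1$, this condition is

$$\Delta<\frac8\pi\,\mathsf K(\tau)\,\mathsf K(1-\tau),\qquad \mathsf K(\tau)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-\tau\sin^2\theta}}.\tag{10}$$

*Proof.* In a common eigenbasis, $\chi$ is a product of terms $p(\zeta,\lambda,k_j)$, where $\lambda$ runs over the eigenvalues of $\tilde{\mathcal L}_p$ on the range of $E_j$. Moreover,

$$p(\zeta,\lambda,k)=(1-a\zeta+\lambda\zeta)k^u+\zeta k^x=\zeta k^u(\lambda-g),\qquad g=a-\frac1\zeta-\frac{k^x}{k^u}.\tag{11}$$

Suppose that the LIMAS is consensusable, and take $k=k_1$ from Lemma 1.1. For some $R>1$, the polynomials (11) with $\lambda\in\Lambda$ have no zeros in $|\zeta|<R$. Thus $g$ omits $\Lambda$ on this disk; at zeros of $\zeta k^u$ it has poles. Since $k^u(0)\ne0$, we have $g=-1/\zeta+O(1)$. Lift $g$ as $\Psi\circ\omega$ with $\omega(0)=0$. Then $\omega'(0)=\varrho(\Lambda)$, and the Schwarz lemma gives $\varrho(\Lambda)\le1/R<1$.

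Conversely, let $\varrho=\varrho(\Lambda)<1$ and put $g(\zeta)=\Psi(\varrho\zeta)$. The function $h=a-1/\zeta-g$ is real, meromorphic near $\overline{\mathbb D}$, and regular at $0$. Let $k_1^u$ be a real polynomial whose zeros are the poles of $h$ in $\overline{\mathbb D}$, with multiplicity, and let $k_1^x=k_1^uh$. The zeros of $\zeta k_1^u$ exactly cancel the poles of $g$ in $\overline{\mathbb D}$, so (11) has no zero there for $\lambda\in\Lambda$. This remains true when $k_1^x$ is replaced by a long Taylor section.

For $j\ge2$, take $k_j^u=1$. The choice of $k_j^x$ then makes the corresponding factor (11) an arbitrary real polynomial with constant term $1$. The congruence in Lemma 1.2 prescribes this polynomial only modulo $\zeta^{r+1}$. By (Z), it can be chosen without zeros in $\overline{\mathbb D}$. Lemma 1.2 gives consensusability.

It remains to prove (10). The number $\varrho$ is invariant under translations of $\Lambda$ and scales linearly under dilations, so take $\Lambda=\{0,\tau,1\}$. Composing $\Psi$ with $z\mapsto(1-\tau)z/(z-\tau)$ gives a covering of $\mathbb C\setminus\{0,1\}$. At $0$, it has value $1-\tau$ and a derivative of modulus $\tau(1-\tau)/\varrho$. By Agard's formula [20], a covering $\mathbb D\to\mathbb C\setminus\{0,1\}$ with value $z\in(0,1)$ at $0$ has there a derivative of modulus $\frac8\pi z(1-z)\mathsf K(z)\mathsf K(1-z)$. Hence $1/\varrho=\frac8\pi\mathsf K(\tau)\mathsf K(1-\tau)$. ∎

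### C. The trichotomy

**Theorem 4.** Fix a connected weighted communication graph $\mathcal G_c$.

1. C1 characterizes consensusability of all LIMASs (1) over $\mathcal G_c$ if and only if $\mu_c=1$.
2. C1 and C2 together characterize it if and only if $\mu_c\le2$.
3. If $\mu_c\le2$, the set of consensusable data $(A,A_p,B,\mathcal L_p)$ is semialgebraic for every $n$. If $\mu_c\ge3$, it is not semialgebraic even for $n=1$.

*Proof.* The "if" statements in 1) and 2) follow from Theorem 2. For the converses, number the eigenvalues so that $m_1=\mu_c$, and let $\mathcal L_0=NI-\mathbf 1\mathbf 1^\top$.

*Case $\mu_c\ge2$.* Let $\varphi$ be a unit eigenvector of $\mathcal L_c$ for $\nu_1$. The matrix $\mathcal L_p=\mathcal L_0+\varphi\varphi^\top$ is a Laplacian, because it has zero row sums and nonpositive off-diagonal entries. It commutes with $\mathcal L_c$, and it has both eigenvalues $N$ and $N+1$ on the eigenspace of $\nu_1$. Take

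$$A-\lambda A_p=\begin{bmatrix}2&N+\frac12-\lambda\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

All physical modes are controllable. With $k_1=[\kappa_1\ \kappa_2\ \kappa_3]$, the polynomial $\chi$ is divisible by the product of the two forms

$$(1-2\zeta)(\kappa_3+\zeta\kappa_2)\pm\tfrac12\zeta^2\kappa_1 .$$

This product equals $\kappa_3^2$ at $\zeta=0$ and $-\kappa_1^2/64$ at $\zeta=\frac12$. It therefore has a zero along every continuous real $k_1(\zeta)$. Hence C2 fails and the LIMAS is not consensusable, which proves 1).

*Case $\mu_c\ge3$.* Let $\varphi,\psi$ be orthonormal eigenvectors for $\nu_1$, and take scalar subsystems with

$$\mathcal L_p=\Delta\,(\mathcal L_0+\tau\varphi\varphi^\top+\psi\psi^\top),\qquad \Delta>0,\quad 0<\tau<1 .$$

This is again a Laplacian, and Assumption 1 holds with $\Lambda=N\Delta+\{0,\tau\Delta,\Delta\}$. Conditions C1 and C2 hold for all $\Delta$, whereas consensusability is equivalent to (10). This proves 2).

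If the consensusable data formed a semialgebraic set, the right-hand side of (10) would be a semialgebraic function of $\tau$. A semialgebraic function that tends to infinity as $\tau\to0^+$ is asymptotic to $C\tau^{-q}$ for some $C,q>0$, by its Puiseux expansion. The right-hand side of (10), however, is asymptotic to $2\log(1/\tau)$. This proves the negative part of 3).

*Case $\mu_c\le2$.* Write $\theta$ for the data. Condition C1 is semialgebraic in $\theta$ by the Tarski–Seidenberg theorem, so it remains to treat C2. Let

$$\mathcal U=\{(\theta,\zeta,\mathbf k):\ \zeta\in[-1,1],\ \mathbf k\text{ real},\ \chi(\zeta,\mathbf k)\ne0\}.$$

Hardt's theorem [21, Thm. 9.3.2] partitions the $(\theta,\zeta)$-space into finitely many semialgebraic sets, over each of which the projection of $\mathcal U$ is semialgebraically a product. Refine this partition to a cylindrical one [21, §2.3]. Over each cell of the $\theta$-space, we obtain continuous semialgebraic functions $-1=t_0(\theta)<\dots<t_b(\theta)=1$ such that $\mathcal U$ is a product over every band $t_{l-1}<\zeta<t_l$. The path components of the fiber split $\mathcal U$ over such a band into finitely many semialgebraic *sheets*.

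We claim that C2 holds exactly when there are points $(\theta,t_l,\mathbf k^{(l)})\in\mathcal U$, $l=0,\dots,b$, with the following property. For every $l\ge1$ and all small $\varepsilon>0$, the points

$$(\theta,t_{l-1}+\varepsilon,\mathbf k^{(l-1)})\quad\text{and}\quad(\theta,t_l-\varepsilon,\mathbf k^{(l)})$$

lie in the same sheet.

If C2 holds, take $\mathbf k^{(l)}=\mathbf k(t_l)$. The graph of $\mathbf k$ stays in one sheet over each band. By continuity of $\chi$, the segment from $\mathbf k(t_l\pm\varepsilon)$ to $\mathbf k^{(l)}$ lies in the fiber over $t_l\pm\varepsilon$ for small $\varepsilon$, which gives the property. Conversely, take $\mathbf k$ equal to $\mathbf k^{(l)}$ near each $t_l$, and use the product structure to join consecutive pieces within their common sheet.

The claim expresses C2 by a first-order formula, so C2 is semialgebraic. ∎

### D. Discussion of the results

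The static-gain conditions of [1] favor weak coupling and dense communication, and they rely on commutation. All three features change for the controllers (2).

First, coupling strength is no obstruction when $\mu\le2$ and the subsystems satisfy Corollary 1. This covers all scalar subsystems with $B\neq0$.

Second, the uniformly weighted complete graph is never better than a ring. If a LIMAS is consensusable over the former, Lemma 1.1 gives one row $k(\zeta)$ that stabilizes all physical modes. Taking every $k_j=k$ verifies C1 and C2 on any connected graph, and Theorem 2 applies whenever $\mu\le2$.

Third, commuting Laplacians maximize the index. For example, the uniformly weighted star with $N\ge4$ has $\mu_c=N-2$. Its only simple nonzero eigenvalue has the eigenvector $(N-1,-1,\dots,-1)$. Hence $\mu=1$ as soon as no eigenvector of $\mathcal L_p$ in $\mathbf 1^\perp$ vanishes at the hub.

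These are existence results for known graphs, and they give no bound on the controller order or on robustness margins. In particular, splitting a multiple eigenvalue by a small change of weights may restore consensusability, but the resulting controller then cannot tolerate undoing that change.

## V. Examples

### A. Four scalar subsystems

Let $\mathcal G_p$ be the path $1-2-3-4$ with common weight $\alpha$, and let $a$ be arbitrary. The physical eigenvalues are $(2-\sqrt2)\alpha$, $2\alpha$, and $(2+\sqrt2)\alpha$, so $\Delta=2\sqrt2\,\alpha$ and $\tau=\frac12$.

Over the uniformly weighted complete graph, a static gain shifts the three closed-loop eigenvalues equally. It can achieve consensus exactly when $\Delta<2$, that is, when $\alpha<1/\sqrt2$. By Theorem 3 and the identity $\mathsf K(\frac12)=\Gamma(\frac14)^2/(4\sqrt\pi)$, a dynamic controller exists exactly when

$$\alpha<\frac{\Gamma(1/4)^4}{4\sqrt2\,\pi^2}\approx3.095 .$$

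Now delete the communication links $\{1,3\}$ and $\{2,4\}$. The remaining graph is a ring, whose Laplacian does not commute with $\mathcal L_p$. By Corollary 1, the LIMAS is consensusable for every $\alpha>0$.

### B. A DC microgrid

In the microgrid model of [1, Sec. V-B], $n=3$ and $B$ is a nonzero multiple of the third coordinate vector. The matrix $A-\lambda A_p$ has a zero $(1,3)$ entry, and its $(1,2)$ and $(2,3)$ entries are nonzero and independent of $\lambda$. The pair $(A-\lambda A_p,B)$ is therefore controllable for every $\lambda$.

The static-gain test of [1] is reported to be infeasible for ring communication. By Corollary 1, a controller (2) exists for this model over every ring, for every line topology and all positive line resistances.

## VI. Conclusions and Future Perspectives

For single-input LIMASs on undirected graphs with identical dynamic controllers, we determined the communication graphs over which consensusability has a semialgebraic characterization. They are the graphs whose Laplacian eigenvalues have multiplicity at most two. On these graphs, the characterization consists of stabilizability of the physical modes and a condition on the real axis, and it does not require commuting Laplacians.

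For pairs of graphs with index at least three, we gave an exact condition only for scalar subsystems under Assumption 1. The general case remains open, as does the least controller order when the index is two.
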